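\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Instrumenting Mismeasured Regressors in Grouped-Time\\ Hazard Models: Optimal Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I determine how fast the log hazard ratio can be estimated in the Prentice and Gloeckler (1978) grouped-time proportional hazards model when an instrumented regressor has classical measurement error. The regressor is scalar and time-invariant, the first stage and control function are linear, and the first-stage error has an unknown distribution and affects the hazard. Suppose that there are $T$ periods and $J$ instrument values, that the first-stage error is bounded with a density bounded below on some interval, that the measurement error is normal with known variance, and that the $TJ$ cumulative hazards are bounded and separated. The minimax rate is then
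\[
n^{-(1+o(1))\,\tau/(2\tau+1)},\qquad \tau=(TJ+1)\,\frac{\log\log\log n}{\log\log n},
\]
where $T$ and $J$ may grow with $n$. With $T$ and $J$ fixed, no polynomial rate is attainable, although the continuous-time model is root-$n$ estimable. Polynomial rates begin when $TJ$ reaches the order $\log\log n/\log\log\log n$. For a continuous instrument on a bounded interval and a nonzero effect, I give a GMM estimator that is root-$n$ asymptotically normal. It allows both error distributions to be unknown, provided that their exponential moments are finite.

\medskip
\noindent\textbf{Keywords}: Control Function, Instrumental Variables, Measurement Error, Hazard Model, Complementary Log-Log Model, Minimax Rate, Hermite--Pad\'e Approximation

\noindent\textbf{JEL Classification}: C14, C35, C36, C41
\end{abstract}

\section{Introduction}\label{sec:intro}

Durations in economics are usually recorded in months, quarters, or years. Grouping a proportional hazards model in this way gives the model of Prentice and Gloeckler (1978). The regressors of interest, such as income or home equity, are often measured with error. In a linear model, one instrument repairs this problem. Two-stage least squares converges at the root-$n$ rate, needs no distributional assumptions, and works even if the instrument is binary.

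Liu (2023) sought an equally useful method for grouped durations, with mismeasured regressors as a leading motivation. He develops root-$n$ theory for a control function estimator, assuming that a polynomial in the first-stage residual absorbs all of the unobserved heterogeneity. Under classical measurement error, however, the residual is only a noisy reading of that heterogeneity, and the assumption fails (Remark \ref{rem:liu}). It therefore remains to be seen whether any estimator can do for grouped durations what 2SLS does for linear models.

I show that the answer depends on the number of periods $T$ and the number of instrument values $J$, through their product. I work with one time-invariant regressor, a linear first stage with an independent error of unknown distribution, and a linear control function. There are two results.

Theorem \ref{thm:rate} gives the minimax rate for a discrete instrument, including the leading constant in its exponent. It assumes normal measurement error of known variance, a bounded first-stage error, and nondegeneracy conditions, chiefly that the $TJ$ cumulative hazards are separated. The rate has the familiar nonparametric form $n^{-\tau/(2\tau+1)}$, but the role of smoothness is played by
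\[
\tau=(TJ+1)\,\frac{\log\log\log n}{\log\log n}.
\]
For any fixed design, this is slower than every power of $n$. The lower bound holds even if the baseline hazard and the first-stage coefficient are known and measurement error is the only source of endogeneity. On the other hand, a very slowly growing number of periods or instrument values brings the exponent arbitrarily close to $1/2$.

Theorem \ref{thm:rootn} shows that a continuous instrument restores the root-$n$ rate exactly, provided that the effect is nonzero. The reduced-form survival probability satisfies a differential identity in which the measurement error appears only as a multiplicative constant. This yields an asymptotically normal GMM estimator. It needs finite exponential moments, but no knowledge of either error distribution, no bandwidth, and no large-support condition on the instrument.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:theory} presents the model, the two theorems, and some extensions. Section \ref{sec:impl} lists the steps for computing the root-$n$ estimator, and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:rate} and \ref{app:rootn}.

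\section{Literature Review}\label{sec:lit}

\subsubsection*{Hazard Models with Mismeasured Regressors}

Prentice (1982) showed that measurement error destroys proportionality of the observed hazards. In continuous time, this can be corrected at the parametric rate. Nakamura (1992) proposed a corrected partial score for normal errors, and Kong and Gu (1999) proved its root-$n$ asymptotic normality. Huang and Wang (2000, 2006) and Song and Wang (2014) use replicates or instruments to dispense with distributional assumptions. These methods rest on the fact that an independent additive error multiplies $\E[e^{\beta x}]$ by a constant. I borrow this fact for Theorem \ref{thm:rootn}. It does not apply directly to grouped data, because the failure probability is a double exponential in the regressor.

Control functions for nonlinear models, including hazard models, were advocated by Terza et al.\ (2008). Mart\'inez-Camblor et al.\ (2019) observe that residual inclusion leaves a frailty term in the Cox model, and they model it parametrically. The closest paper to this one is Liu (2023), whose model I take as a starting point. These papers study particular estimators and do not ask what rate is attainable.

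\subsubsection*{Nonlinear Errors-in-Variables Models}

For the logit link with normal errors, Stefanski and Carroll (1987) eliminate the latent regressor by conditioning. Tsiatis and Ma (2004) construct locally efficient scores for general models. Theorem \ref{thm:rate} implies that no such construction can be uniformly root-$n$ consistent in the present model with a fixed discrete design.

Taupin (2001) and Butucea and Taupin (2008) give upper bounds for parametric regression with a known error distribution, and the latter ask whether the root-$n$ rate is always attainable. Chen et al.\ (2025) rule out polynomial rates for regression on a \emph{non-analytic} transformation of a noisily measured variable. Here the model is correctly specified and the link is an entire function, so the obstruction has a different source. I am not aware of published work that determines how the optimal rate depends on the number of periods or instrument values.

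Instrumental variable methods with an independent first-stage error were developed by Hausman et al.\ (1991) for polynomials and by Newey (2001) and Schennach (2007) for general regression functions. Schennach obtains a root-$n$ estimator from Fourier transforms of reduced-form regressions on the whole real line. Theorem \ref{thm:rootn} uses the special form of the proportional hazards model to work on a bounded interval. It also allows the true regressor to be endogenous.

\subsubsection*{Methods}

Lower bounds by moment matching go back to Lepski et al.\ (1999) and Cai and Low (2011). The duality between such bounds and linear estimators is due to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Unbiased estimation with Hermite polynomials appears in Stefanski (1989), and fitting a model to such moment estimates is the approach of Wu and Yang (2020). Bounding the order of vanishing of linear forms through a determinant is the Siegel--Shidlovskii method (Shidlovskii, 1989; Bertrand \& Beukers, 1985). The main technical contribution here is a quantitative estimate of this type for double exponentials, uniform in a slowly growing number of functions (Lemma \ref{lem:zero}). Both halves of Theorem \ref{thm:rate} are derived from it. Theorem \ref{thm:rootn} uses the spacing weights of Lewbel and Schennach (2007) and, as in Carrasco and Florens (2000), infinitely many moment conditions.

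\section{Theory}\label{sec:theory}

\subsection{The IV Prentice and Gloeckler (1978) Model with Measurement Error}

\subsubsection*{Model Overview}

For each entity, we observe an instrument $z$, a measurement $x$ of the true regressor $x^*$, and the failure period $D\in\{1,\dots,T+1\}$. The value $T+1$ means survival past the last period. I suppress the entity subscript where possible.

\begin{assumption}[Basic Setup]\label{as:setup}
The observations $(z_i,x_i,D_i)$, $i=1,\dots,n$, are IID, with
\[
x^*=\pi z+v,\qquad x=x^*+\xi,
\]
where $z$, $v$, and $\xi$ are mutually independent. For constants $0<\Lambda_1<\dots<\Lambda_T$,
\[
\Pr(D>t\mid z,v,\xi)=\exp\bigl(-\Lambda_t\,e^{\beta x^*+\rho v}\bigr),\qquad t=1,\dots,T.
\]
\end{assumption}

The parameter of interest is the log hazard ratio $\beta$. The term $\rho v$ is a linear control function, and any first-stage intercept is included in $v$. If $\xi=0$, this is the model of Liu (2023) with a time-invariant regressor and a first-order control function. If $\rho=0$, measurement error is the only source of endogeneity.

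Write $\theta=(\beta,\rho,\pi,\Lambda_1,\dots,\Lambda_T)$ and $\gamma=\beta+\rho$. The first-stage residual is
\[
r=x-\pi z=v+\xi,
\]
and the survival probability can be rewritten as
\begin{equation}\label{eq:surv}
\Pr(D>t\mid z,v,\xi)=\exp(-\lambda_{tz}e^{\gamma v}),\qquad \lambda_{tz}=\Lambda_te^{\beta\pi z}.
\end{equation}

\begin{rem}\label{rem:liu}
Failure in the first period is the event $\log\Lambda_1+\beta x+u>0$, where $u=\gamma v-\beta r+e$ and $e$ is an independent standard Gumbel variable. Thus $\mathrm{Var}(u\mid r)=\gamma^2\mathrm{Var}(v\mid r)+\mathrm{Var}(e)$. If $\gamma\ne0$, $v$ is not constant, and $\xi$ is normal with positive variance, this exceeds $\mathrm{Var}(e)$. Hence no function $c$, however flexible, makes $u-c(r)$ standard Gumbel given $r$, as Assumption 4 of Liu (2023) requires.
\end{rem}

\subsubsection*{Moment Functions}

Suppose that $z$ takes $J$ values, $\xi\sim N(0,\sigma^2)$, and $v$ is bounded with density $g$. Let $M=TJ+1$. Number the cells $(t,z)$ by $j=1,\dots,M-1$, put $\lambda_0=0$, and define
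\[
S_j(v)=\exp(-\lambda_je^{\gamma v}),\qquad \mu_{jl}=\int v^lS_j(v)g(v)\,dv,\qquad 0\le j<M,\quad l\ge0.
\]
Let $H_l$ be the monic Hermite polynomial for the variance $\sigma^2$, so that $\E[H_l(r)\mid v]=v^l$. Then, if $j$ is the cell $(t,z)$,
\begin{equation}\label{eq:hermite}
\mu_{0l}=\E[H_l(r)],\qquad \mu_{jl}=\E[H_l(r)\one(D>t)\mid z].
\end{equation}
The estimator in Theorem \ref{thm:rate} fits the model to sample versions of these moments, for $l$ up to a constant multiple of $\log n/\log\log n$.

\subsection{Asymptotic Theory with a Discrete Instrument}

Fix a constant $A\ge4$. The number of periods and the distribution of the instrument may depend on $n$.

\begin{assumption}[Discrete Instrument]\label{as:disc}
$z$ takes $J\ge2$ values in $[0,1]$, including $0$ and $1$. Each has probability at least $(\log n)^{-A}$.
\end{assumption}

\begin{assumption}[Error Distributions]\label{as:err}
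$\xi\sim N(0,\sigma^2)$, where $\sigma>0$ is fixed and known. The density $g$ of $v$ is an unknown member of $\mathcal G$, the class of densities on $[-1,1]$ that are at least $1/A$ on some interval of length $1/A$.
\end{assumption}

\begin{assumption}[Parameter Space]\label{as:par}
$\theta$ belongs to the set $\Theta_n$ defined by the following conditions.
\begin{itemize}
\item \textbf{Bounds:} $|\beta|\le A$, $\Lambda_T\le A$, and $|\pi|,|\gamma|\in[1/A,A]$.
\item \textbf{Separation:} $|\lambda_j-\lambda_l|\ge(\log n)^{-A}$ for all $0\le j<l<M$.
\end{itemize}
\end{assumption}

\begin{rem}
Separation ensures that the cells really are different. For a fixed design and parameter, it holds for large $n$ whenever the $\lambda_{tz}$ are distinct. If $\Lambda_t=t/T$, the instrument values are equally spaced, and $TJ\le\log n$, it excludes a set of values of $\beta\pi$ of Lebesgue measure $O(1/\log n)$. It always excludes $\beta=0$. That hypothesis can be tested in the usual way, since it says that $D$ is independent of $z$.
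\end{rem}

Define
\[
\tau_n=(TJ+1)\frac{\log\log\log n}{\log\log n},\qquad a_n=\frac{\tau_n}{2\tau_n+1}.
\]

\begin{thm}[Minimax Rate with a Discrete Instrument]\label{thm:rate}
Suppose that Assumptions \ref{as:setup}--\ref{as:par} hold, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] \textbf{Lower bound.} Let $\theta_n\in\Theta_n$ be any sequence. Obtain $\tilde\theta_n$ from it by adding $\delta_n=n^{-(1+\epsilon)a_n}$ to $\beta$, and let $g_0$ be the uniform density on $[-1,1]$. For large $n$, there are densities $g_n$ with $1/4\le g_n\le1$ on $[-1,1]$ such that the total variation distance between the laws of the sample under $(\theta_n,g_n)$ and $(\tilde\theta_n,g_0)$ tends to zero. Consequently, under one of these two laws, any estimator of $\beta$ errs by at least $\delta_n/2$ with probability at least $1/2-o(1)$.
\item[(b)] \textbf{Upper bound.} There is an estimator $\hat\beta$ such that
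\[
\sup_{\theta\in\Theta_n,\ g\in\mathcal G}\Pr\bigl(|\hat\beta-\beta|>n^{-(1-\epsilon)a_n}\bigr)\to0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

Thus the minimax rate is $n^{-(1+o(1))a_n}$, provided that $\Theta_n$ contains a pair as in (a). This is so, for example, if some parameter satisfies Assumption \ref{as:par} with $A/2$ in place of $A$. There are three regimes.
\begin{itemize}
\item If $\tau_n\to0$, and in particular if $T$ and $J$ are fixed, the rate is
\[
\exp\Bigl(-(1+o(1))(TJ+1)\frac{\log n\,\log\log\log n}{\log\log n}\Bigr),
\]
which is slower than every power of $n$.
\item If $\tau_n\to\tau\in(0,\infty)$, the rate is $n^{-\tau/(2\tau+1)+o(1)}$.
\item If $\tau_n\to\infty$, the rate is $n^{-1/2+o(1)}$.
\end{itemize}

\begin{rem}
The two laws in (a) share the same $\rho$, $\pi$, and baseline hazard, so knowing these does not help. Nor does smoothness of $g$: the $g_n$ are polynomials bounded by one on the complex disc of radius two. The loss is caused by grouping. If exact failure times were observed and $\pi$ were known, \eqref{eq:surv} would be a Cox model in $(z,v)$ with normal error in $v$, which is root-$n$ estimable (Kong \& Gu, 1999).
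\end{rem}

\subsubsection{The Interpretation of the Rate}

If polynomials $P_j$ satisfied $\sum_jP_jS_j=0$, then \eqref{eq:hermite} would give a moment condition that holds for every $g$. No such relation exists, but approximate ones do. With degrees below $k$, there are $Mk$ free coefficients, enough to cancel the first $Mk-1$ Taylor coefficients of the sum. This is Hermite--Pad\'e approximation. A double exponential stays moderate on a disc of radius about $\log k$, so the remaining bias is about $(\log k)^{-Mk}$. Estimating moments of order $k$ costs a standard error of about $k^{k/2}/\sqrt n$. Equating the two gives $n^{-a_n}$.

The proof must show that no better cancellation is possible, and that the approximate moment conditions remain informative about every direction of the parameter. Note that the $o(1)$ in the exponent may decay very slowly. The theorem does not say how many periods suffice in a given sample.

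\subsection{Root-$n$ Asymptotic Theory with a Continuous Instrument}\label{sec:cont}

Assumptions \ref{as:disc}--\ref{as:par} are now dropped. Fix a period $t$, and let $Y=\one(D>t)$.

\begin{assumption}[Continuous Instrument]\label{as:cont}
$z$ has a continuous, strictly positive density $f_Z$ on its support $[0,1]$.
\end{assumption}

\begin{assumption}[Regularity Conditions]\label{as:reg}
$\beta$, $\pi$, and $\gamma$ are nonzero, and $v$ is not constant. Both $\E[e^{bv}]$ and $\E[e^{b\xi}]$ are finite for all real $b$. The data distribution does not depend on $n$.
\end{assumption}

Differentiating \eqref{eq:surv} in $z$ brings down a single exponential in $v$, which can be corrected for measurement error. The result is
\begin{equation}\label{eq:ode}
\frac{d}{dz}\E[Y\mid z]=-\kappa\,\E\bigl[Ye^{\beta x+\rho(x-\pi z)}\mid z\bigr],\qquad \kappa=\frac{\beta\pi\Lambda_t}{\E[e^{\gamma\xi}]}.
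\end{equation}
Both conditional expectations involve only observed variables, and $\kappa$ can be treated as a free parameter.

Let $\vartheta=(\kappa,\beta,\rho,\pi)'$, with true value $\vartheta_0$. To remove the derivative, integrate \eqref{eq:ode} against $\varphi_l(z)=z^l(1-z)/l!$. Stack the resulting moment functions with one for the first stage, giving $\psi_i=(\psi_{i0},\psi_{i1},\dots)\in\ell^2$ with
\begin{align*}
\psi_{i0}(\vartheta)&=12(z_i-\tfrac12)x_i-\pi,\\
\psi_{il}(\vartheta)&=Y_i\bigl\{\varphi_l'(z_i)-\kappa\,e^{\beta x_i+\rho(x_i-\pi z_i)}\varphi_l(z_i)\bigr\},\qquad l\ge1.
\end{align*}
Relabel the entities so that $z_1<\dots<z_n$, and put $\omega_i=z_i-z_{i-1}$ with $z_0=0$. Take any deterministic sequence $L_n\to\infty$, and let $\hat m(\vartheta)$ be $\sum_i\omega_i\psi_i(\vartheta)$ with the coordinates $l>L_n$ set to zero. The estimator $\hat\vartheta$ minimizes $\|\hat m(\vartheta)\|^2$ over a compact set that has $\vartheta_0$ in its interior. Finally, let
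\[
m(\vartheta)=\int_0^1\E[\psi_i(\vartheta)\mid z_i=z]\,dz,\qquad G=\nabla_\vartheta m(\vartheta_0).
\]

\begin{thm}[Consistency and Asymptotic Normality with a Continuous Instrument]\label{thm:rootn}
Under Assumptions \ref{as:setup}, \ref{as:cont}, and \ref{as:reg}, $\vartheta_0$ is the only zero of $m$, the matrix $G'G$ is invertible, and
\[
\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,V),\qquad V=(G'G)^{-1}\Omega(G'G)^{-1},
\]
where
\[
\Omega=2\int_0^1\frac{\mathrm{Var}(G'\psi_i(\vartheta_0)\mid z_i=z)}{f_Z(z)}\,dz.
\]
A consistent estimator of $V$ is obtained by substituting $\widehat G=\nabla_\vartheta\hat m(\hat\vartheta)$ and
\[
\widehat\Omega=\frac n2\sum_{i=2}^n\omega_i^2\,\hat d_i\hat d_i',\qquad \hat d_i=\widehat G'\{\psi_i(\hat\vartheta)-\psi_{i-1}(\hat\vartheta)\}.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:rootn}.
\end{proof}

\begin{rem}
The limit is for a fixed data distribution. I do not claim that the estimator is efficient, or that the normal approximation is uniform as $\beta\pi$ or $\gamma$ approaches zero.
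\end{rem}

\subsection{Extensions}

\subsubsection{Larger Models}

A lower bound remains valid when the model is enlarged. Theorem \ref{thm:rate}(a) therefore also applies to models that permit a polynomial control function, an additional frailty, or an unknown measurement error distribution from a class that contains the normal. I do not claim a matching upper bound for those models.

\subsubsection{Time-Varying Regressors and Repeated Measurements}

With $t=1$, Theorem \ref{thm:rootn} uses first-period data only. It thus covers time-varying regressors and instruments whenever its assumptions hold in the first period, whatever their later behavior.

For fixed $T$, remeasuring a time-invariant regressor in each period, with independent $N(0,\sigma^2)$ errors, does not escape the lower bound. Even if all $T$ measurements were always observed, their mean would be sufficient, and Theorem \ref{thm:rate}(a) would apply with variance $\sigma^2/T$.

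\subsubsection{The Role of the First Stage}

Continuity of the instrument is not enough without a restriction on the first stage. Suppose that $\rho=0$ and that the law of $x^*$ given $z$ is unrestricted. The model then contains $x^*=\pi\one(z>1/2)+v$, which is equivalent to having a binary instrument. With fixed $T$ and normal errors, polynomial rates are again impossible.

\section{Implementation}\label{sec:impl}

The estimator of Section \ref{sec:cont} requires one sort and one four-dimensional minimization.
\begin{enumerate}
\item Rescale the instrument to $[0,1]$, sort the entities by it, and compute the gaps $\omega_i$.
\item Choose a period $t$, and form the survival indicators $Y_i$.
\item Minimize $\|\hat m(\vartheta)\|^2$. The criterion need not be convex, so a global search is required.
\item Compute standard errors from $\widehat G$ and $\widehat\Omega$.
\end{enumerate}
The limit distribution is the same for every $L_n\to\infty$. The usual IID variance formula for GMM should not be used, because the weights depend on neighboring observations.

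\section{Conclusion}\label{sec:concl}

In the model studied here, a discrete instrument cannot do for a mismeasured regressor what it does in linear regression. With normal measurement error, an unknown bounded first-stage error, and a fixed number of distinct cells, the hazard ratio can be estimated consistently but not at any polynomial rate. Periods and instrument values are substitutes, and their product determines the optimal exponent. A continuous instrument with a linear, independent first stage permits ordinary root-$n$ inference on a nonzero effect. For applied work, this is a reason to avoid coarsening either durations or instruments when regressors are noisy.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bertrand, D., \& Beukers, F. (1985). \'Equations diff\'erentielles lin\'eaires et majorations de multiplicit\'es. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 18, 181--192.
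\item Butucea, C., \& Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44, 393--421.
\item Cai, T. T., \& Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 1012--1041.
\item Carrasco, M., \& Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16, 797--834.
\item Chen, J., Gu, J., \& Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.
\item Donoho, D. L., \& Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 633--667.
\item Hausman, J. A., Newey, W. K., Ichimura, H., \& Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{Journal of Econometrics}, 50, 273--295.
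\item Huang, Y., \& Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: A nonparametric-correction approach. \emph{Journal of the American Statistical Association}, 95, 1209--1219.
\item Huang, Y., \& Wang, C. Y. (2006). Errors-in-covariates effect on estimating functions: Additivity in limit and nonparametric correction. \emph{Statistica Sinica}, 16, 861--881.
\item Juditsky, A., \& Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37, 2278--2300.
\item Kong, F. H., \& Gu, M. (1999). Consistent estimation in Cox proportional hazards model with covariate measurement errors. \emph{Statistica Sinica}, 9, 953--969.
\item Lepski, O., Nemirovski, A., \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.
\item Lewbel, A., \& Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{Journal of Econometrics}, 136, 189--211.
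\item Liu, W. (2023). A theory guide to using control functions to instrument hazard models. arXiv:2312.03165.
\item Mart\'inez-Camblor, P., MacKenzie, T., Staiger, D. O., Goodney, P. P., \& O'Malley, A. J. (2019). Adjusting for bias introduced by instrumental variable estimation in the Cox proportional hazards model. \emph{Biostatistics}, 20, 80--96.
\item Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics}, 48, 829--838.
\item Newey, W. K. (2001). Flexible simulated moment estimation of nonlinear errors-in-variables models. \emph{Review of Economics and Statistics}, 83, 616--627.
\item Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. \emph{Biometrika}, 69, 331--342.
\item Prentice, R. L., \& Gloeckler, L. A. (1978). Regression analysis of grouped survival data with application to breast cancer data. \emph{Biometrics}, 34, 57--67.
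\item Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica}, 75, 201--239.
\item Shidlovskii, A. B. (1989). \emph{Transcendental Numbers}. De Gruyter.
\item Song, X., \& Wang, C. Y. (2014). Proportional hazards model with covariate measurement error and instrumental variables. \emph{Journal of the American Statistical Association}, 109, 1636--1646.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18, 4335--4358.
\item Stefanski, L. A., \& Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. \emph{Biometrika}, 74, 703--716.
\item Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. \emph{Annals of Statistics}, 29, 66--93.
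\item Terza, J. V., Basu, A., \& Rathouz, P. J. (2008). Two-stage residual inclusion estimation: Addressing endogeneity in health econometric modeling. \emph{Journal of Health Economics}, 27, 531--543.
\item Tsiatis, A. A., \& Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika}, 91, 835--848.
\item Wu, Y., \& Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection*{Notation}

$C$ denotes a constant that may change from line to line. It depends only on $A$, $\sigma$, and the constant $B$ below. For an entire function $f(w)=\sum_lf_lw^l$, write
\[
|f|_\varrho=\sum_l|f_l|\varrho^l,\qquad [f]_\nu=\sum_{l<\nu}f_lw^l.
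\]
The norm $|\cdot|_\varrho$ is submultiplicative and dominates the supremum on the disc of radius $\varrho$. It satisfies $|[fh]_\nu|_\varrho\le|[f]_\nu|_\varrho\,|[h]_\nu|_\varrho$ and, for $\varrho\le\varrho'$,
\begin{equation}\label{eq:trunc}
|f-[f]_\nu|_\varrho\le(\varrho/\varrho')^\nu|f|_{\varrho'},\qquad |[f]_\nu|_\varrho\ge(\varrho/\varrho')^\nu|[f]_\nu|_{\varrho'}.
\end{equation}
I also use two standard inequalities for real polynomials $p,q$ and $g\in\mathcal G$:
\begin{equation}\label{eq:poly}
|p|_1^2\le C^{1+\deg p}\int p^2g,\qquad |p|_\varrho|q|_\varrho\le2^{\deg p+\deg q}|pq|_\varrho.
\end{equation}
For the first, expand $p$ in the Legendre polynomials of an interval on which $g\ge1/A$; their coefficient sums grow at most geometrically. The second follows from multiplicativity of the Mahler measure, which lies between $2^{-\deg p}|p|_1$ and $|p|_1$.

\subsection*{A Quantitative Zero Estimate}

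Fix $B\ge1$. Let $k$ be a large integer, let $M\le\log k$, and suppose that
\begin{equation}\label{eq:B}
\lambda_0,\dots,\lambda_{M-1}\in[0,B],\qquad \min_{j\ne l}|\lambda_j-\lambda_l|\ge k^{-B},\qquad 1/B\le|\gamma|\le B.
\end{equation}
Put
\[
N=Mk,\qquad R=\frac{\log k}{2B},\qquad \|f\|=|f|_R.
\]
The functions $S_j(w)=\exp(-\lambda_je^{\gamma w})$ then satisfy $\|S_j\|,\|1/S_j\|\le e^{B\sqrt k}$.

Throughout, $P=(P_0,\dots,P_{M-1})$ is a vector of real polynomials of degree less than $k$, and $\|P\|=\max_j\|P_j\|$. For $c\in[-B,B]^M$, define the linear form
\[
F_c=\sum_jc_jP_jS_j.
\]
For large $k$, we have $\|F_c\|\le MBe^{B\sqrt k}\|P\|\le e^k\|P\|$. I write $F_{\one}$ and $F_\lambda$ for the choices $c_j=1$ and $c_j=\lambda_j$.

\begin{lem}\label{lem:zero}
There are constants $C_0,C_1\ge1$, depending only on $B$, such that the following holds for all large $k$, with $s=2\lceil C_1N/\log k\rceil$. Suppose that at most $d$ components of $P$ are nonzero. Let $u\in\{1,2,3\}$, let $c^1,\dots,c^u\in[-B,B]^M$, and let $n_1,\dots,n_u$ be nonnegative integers with $\sum_an_a\ge dk+s$. Then every set $\mathcal J$ of $u$ indices satisfies
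\[
\bigl|\det(c^a_j)_{a\le u,\,j\in\mathcal J}\bigr|\prod_{j\in\mathcal J}\|P_j\|\le e^{C_0N}\|P\|^{u-1}\max_a\bigl\|[F_{c^a}]_{n_a}\bigr\|.
\]
In particular,
\begin{equation}\label{eq:one}
\bigl\|[F_{\one}]_{dk+s}\bigr\|\ge e^{-C_0N}\|P\|.
\end{equation}
\end{lem}

\begin{proof}
Discard the zero components, so that exactly $d$ remain. We may assume that these include $\mathcal J$ and, replacing $w$ by $-w$ if necessary, that $\gamma>0$. Define $P_j^{[i]}$ by $(P_jS_j)^{(i)}=P_j^{[i]}S_j$. Let
\[
Q=\det\bigl(P_j^{[i]}\bigr)_{0\le i<d,\ j},\qquad \Pi=\prod_j\|P_j\|.
\]
Thus $Q\prod_jS_j$ is the Wronskian of the functions $P_jS_j$.

\emph{Step 1: $Q$ grows slowly.} The function $P_j^{[i]}$ is a sum of terms $p(w)e^{l\gamma w}$ with $l\le i$ and $\deg p<k$. Passing from $i$ to $i+1$ sends such a term to
\[
(p'+l\gamma p)e^{l\gamma w}-\lambda_j\gamma p\,e^{(l+1)\gamma w}.
\]
For $\varrho\ge1$, we have $|p'|_\varrho\le k|p|_\varrho$. Hence, for $1\le\varrho\le\sqrt k$ and $i<M$,
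\begin{equation}\label{eq:entries}
|P_j^{[i]}|_\varrho\le(2ke^{B\varrho})^i|P_j|_\varrho\le e^{k^{2/3}}|P_j|_\varrho.
\end{equation}
Expanding the determinant gives
\begin{equation}\label{eq:Qup}
|Q|_{\sqrt k}\le e^k(\sqrt k/R)^{dk}\,\Pi.
\end{equation}

\emph{Step 2: $Q$ is large at some point of size $O(\log k)$.} Let $R_1=B(3B+9)\log k$. The product $\prod_jP_j$ has at most $N$ zeros $\zeta$. For each of them, the function
\[
w\mapsto\log\frac{2R_1+|\zeta|}{|w-\zeta|}
\]
is nonnegative on $[R_1,2R_1]$ and has average at most $4$ there. Indeed, it is at most $\log3$ if $|\zeta|\ge4R_1$, and otherwise its average is at most $1+\log12$. By Markov's inequality, the sum of these functions is at most $8N$ on at least half of the interval. The points within $k^{-2}$ of a zero have measure at most $2N/k^2$. Also, $\Pi$ is at most the absolute leading coefficient of $\prod_jP_j$ times $\prod_\zeta(R+|\zeta|)$. So there is a point $w_0\in[R_1,2R_1]$, at distance at least $k^{-2}$ from every zero, with
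\[
\prod_j|P_j(w_0)|\ge e^{-8N}\Pi.
\]

Put $y=e^{\gamma w_0}\ge k^{3B+9}$ and $\chi_j=-\lambda_j\gamma y$. Write
\[
(P_jS_j)(w_0+h)=(P_jS_j)(w_0)\,e^{\chi_jh}\,\Phi_j(h),\qquad
\Phi_j(h)=\frac{P_j(w_0+h)}{P_j(w_0)}\,e^{-\lambda_jy(e^{\gamma h}-1-\gamma h)}.
\]
Let $\Phi=\prod_j\Phi_j(h_j)$, a function of $d$ variables with $\Phi(0)=1$, and let $\partial_j=\partial/\partial h_j$. Vandermonde's formula for the commuting operators $\chi_j+\partial_j$ gives
\begin{equation}\label{eq:vdm}
Q(w_0)=\prod_jP_j(w_0)\prod_{j<l}(\chi_l-\chi_j)\cdot\Biggl[\prod_{j<l}\Bigl(1+\frac{\partial_l-\partial_j}{\chi_l-\chi_j}\Bigr)\Phi\Biggr](0).
\end{equation}
For $|h|\le y^{-2/3}$, we have $|\Phi_j(h)|\le\exp(k^3y^{-2/3}+B^3y^{-1/3})$. Hence $|\Phi|\le2$ on the polydisc of that radius. By Cauchy's estimate, a partial derivative of $\Phi$ of total order $i\le d^2$ is at most $2(d^2y^{2/3})^i$ at the origin. Moreover,
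\[
|\chi_l-\chi_j|\ge yk^{-B}/B\ge y^{2/3}k^3/B\ge1.
\]
The bracket in \eqref{eq:vdm} therefore differs from $1$ by at most $2\{(1+2Bd^2k^{-3})^{d^2}-1\}\le1/2$. It follows that
\begin{equation}\label{eq:Qlow}
|Q|_{2R_1}\ge|Q(w_0)|\ge\tfrac12e^{-8N}\Pi.
\end{equation}

\emph{Step 3: The initial Taylor coefficients of $Q$ are large.} Let $\nu=dk+s/2$, which is at most $2N$ for large $k$. By \eqref{eq:trunc}, \eqref{eq:Qup}, and $2R_1/\sqrt k\le k^{-1/3}$,
\[
|Q-[Q]_\nu|_{2R_1}\le e^k(2R_1/R)^{dk}e^{-C_1N/3}\,\Pi.
\]
The ratio $2R_1/R$ depends only on $B$. Choose $C_1$ so that the right side is at most $\frac14e^{-8N}\Pi$. Then \eqref{eq:Qlow} and \eqref{eq:trunc} give
\begin{equation}\label{eq:Qtrunc}
\|[Q]_\nu\|\ge e^{-CN}\Pi.
\end{equation}

\emph{Step 4: Comparison with the linear forms.} In the matrix defining $Q$, replace the columns indexed by $\mathcal J$ with the columns $(F_{c^a}^{(i)})_{i<d}$, $a\le u$. Since $F_c^{(i)}=\sum_jc_jS_jP_j^{[i]}$, the new determinant is
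\[
Q^*=\det(c^a_j)_{a\le u,\,j\in\mathcal J}\cdot Q\prod_{j\in\mathcal J}S_j.
\]
Split each $F_{c^a}$ into $[F_{c^a}]_{n_a}$ and a remainder, and expand $Q^*$ multilinearly. The term made of remainders only vanishes at the origin to order at least $\sum_an_a-3d\ge\nu$. It does not contribute to $[Q^*]_\nu$. Every other term has a column of derivatives of some $[F_{c^a}]_{n_a}$.

For any entire $f$ and $i<M$, we have $\|[f^{(i)}]_\nu\|\le(3N)^M\|f\|$. Combining this with \eqref{eq:entries} and $M\le\log k$ yields
\[
\|[Q^*]_\nu\|\le e^k\,\|P\|^{u-1}\max_a\|[F_{c^a}]_{n_a}\|\prod_{j\notin\mathcal J}\|P_j\|.
\]
Dividing $Q^*$ by $\prod_{j\in\mathcal J}S_j$ increases this bound by a factor of at most $e^{3B\sqrt k}$. Comparison with \eqref{eq:Qtrunc} proves the lemma. For \eqref{eq:one}, take $u=1$ and let $\mathcal J$ index a largest component.
\end{proof}

\begin{lem}\label{lem:many}
Suppose that $k$ is large, $\|P\|=1$, and $[F_{\one}]_{n_1}=0$. Then the set
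\[
\mathcal I(P)=\{j:\|P_j\|\ge e^{-(C_0+1)N}\}
\]
has more than $(n_1-s)/k$ elements.
\end{lem}

\begin{proof}
Otherwise $|\mathcal I(P)|k+s\le n_1$, and \eqref{eq:one} gives $\|[\sum_{j\in\mathcal I(P)}P_jS_j]_{n_1}\|\ge e^{-C_0N}$. The other terms of $F_{\one}$ have total norm at most $Me^{B\sqrt k}e^{-(C_0+1)N}<e^{-C_0N}$, so they cannot cancel this sum.
\end{proof}

From now on, $k\to\infty$ along a sequence, with $M=o(\log k)$. Then $s=o(k)$ and $s\log R=o(N)$. Call a quantity \emph{negligible} if, for every constant $b$, it is eventually at most $e^{-bN}$ in absolute value. For example, $R^{-\epsilon N}$ and $k^{-\epsilon k}$ are negligible for each fixed $\epsilon>0$. A negligible quantity stays negligible when multiplied by $e^{CN}$.

\subsection*{A Stability Estimate for the Moments}

\begin{lem}\label{lem:stable}
Consider a sequence along which $K\to\infty$ and $3\le M=o(\log K)$. Let $(\lambda,\gamma)$ and $(\tilde\lambda,\tilde\gamma)$ satisfy \eqref{eq:B} with $K$ in place of $k$, with $\lambda_0=\tilde\lambda_0=0$. Let $g,\tilde g\in\mathcal G$. Suppose that the corresponding moments satisfy
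\[
|\mu_{jl}-\tilde\mu_{jl}|\le\eta:=(\log K)^{-MK}\qquad\text{for all }j<M,\ l<K.
\]
Then $\delta:=\max\{|\tilde\gamma-\gamma|,\max_j|\tilde\lambda_j-\lambda_j|\}\le\eta^{1-o(1)}$.
\end{lem}

\begin{proof}
\emph{Step 1: A preliminary bound.} Fix $j\ge1$, and let $q(v)=\log(\tilde\lambda_j/\lambda_j)+(\tilde\gamma-\gamma)v$. By the mean value theorem, $q(S_j-\tilde S_j)\ge K^{-B}q^2/C$ on $[-1,1]$. On the other hand,
\[
\int q(\tilde S_j-S_j)\tilde g=\Bigl(\int q\tilde S_j\tilde g-\int qS_jg\Bigr)+\int qS_j(g-\tilde g).
\]
The first term is at most $\eta|q|_1$ in absolute value. In the second, replace $S_j$ by $[S_j]_{K-1}$ and use the moments with index $0$. By \eqref{eq:trunc}, this term is at most
\[
|q|_1\bigl\{C\eta+2e^{B\sqrt K}(2B/\log K)^{K-1}\bigr\}.
\]
Now \eqref{eq:poly} gives $|q|_1\le e^{-2K}$ for large $K$. Hence $\delta\le e^{-K}$.

\emph{Step 2: A test for linear forms.} Suppose that the lemma is false. Then, for some $\epsilon\in(0,1/9)$, we have $\delta\ge\eta^{1-6\epsilon}$ along a subsequence. On it, put
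\[
k=\Bigl\lceil\frac{\log(1/\delta)}{(1-4\epsilon)M\log\log K}\Bigr\rceil.
\]
Then $K/(M\log\log K)\le k\le(1-\epsilon)K$ eventually. So $\log k\sim\log K$, $M=o(\log k)$, and \eqref{eq:B} holds for $k$ after doubling $B$. Define $N$, $R$, and $s$ for this $k$. We have $k+2s\le K$ and $\log(1/\delta)\sim(1-4\epsilon)N\log R$. It follows that
\begin{equation}\label{eq:negl}
\delta,\qquad \eta/\delta,\qquad R^{-(1-3\epsilon)N}/\delta\qquad\text{are all negligible.}
\end{equation}
Write $\tilde\lambda=\lambda+\delta c$ and $\tilde\gamma=\gamma+\delta\dot\gamma$. Thus $c_0=0$ and $\max\{|\dot\gamma|,\max_j|c_j|\}=1$. I claim the following.

\begin{quote}
$(\ast)$ Suppose that $\|P\|=1$ and $[F_{\one}]_{n_1}=0$ for some $n_1\ge(1-3\epsilon)N$. Suppose also that $F_c+\dot\gamma vF_\lambda-pS_i$ is negligible uniformly on $[-1,1]$, for some index $i$ and some real polynomial $p$ of degree at most $2s$. Then $\|p\|$ is negligible.
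\end{quote}

To prove this, note that each $pP_j$ has degree less than $K$. Therefore
\[
\Bigl|\int p\sum_jP_j\tilde S_j\,\tilde g-\int pF_{\one}\,g\Bigr|\le M\eta|p|_1.
\]
On $[-1,1]$, Taylor's formula in the parameters gives
\[
\sum_jP_j\tilde S_j=F_{\one}-\delta e^{\gamma v}(F_c+\dot\gamma vF_\lambda)+O(M\delta^2),
\]
and \eqref{eq:trunc} gives $|F_{\one}|_1\le e^kR^{-n_1}$. Divide by $\delta$ and use \eqref{eq:negl}. This shows that $\int p^2e^{\gamma v}S_i\,\tilde g$ is at most $|p|_1$ times a negligible quantity. Since $e^{\gamma v}S_i\ge1/C$, \eqref{eq:poly} implies that $|p|_1$ is negligible. So is $\|p\|\le R^{2s}|p|_1$, which proves $(\ast)$.

I now apply $(\ast)$ to three choices of $P$. Let $L=\lfloor\epsilon N\rfloor$, which eventually exceeds $2s$. When $\|P\|=1$, the terms of degree at least $L$ in any of the linear forms are negligible on $[-1,1]$. Recall that $S_0=1$.

\emph{Step 3: $c$ is nearly affine in $\lambda$ on most indices.} Require that
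\[
[F_{\one}]_{N+s-2L}=0,\qquad [F_\lambda]_L=0,\qquad [F_c]_L=[F_c]_{2s}.
\]
These are $N-s$ homogeneous linear equations in $N$ unknowns, so there is a solution with $\|P\|=1$. By $(\ast)$ with $p=[F_c]_L$ and $i=0$, the norm $\|[F_c]_L\|$ is negligible.

Let $\mathcal I=\mathcal I(P)$ and $d=|\mathcal I|$. Lemma \ref{lem:many} gives $dk>N-2L$, so $d\ge3$. Apply Lemma \ref{lem:zero} to the three forms $F_{\one},F_\lambda,F_c$, whose truncation orders add up to $N+s$. It shows that the $3\times3$ minors of $(1,\lambda_j,c_j)_{j\in\mathcal I}$ are uniformly negligible. Choose $a,b$ so that $c_j=a+b\lambda_j$ at two indices of $\mathcal I$. By separation, $|a|+|b|\le Ck^B$, and
\begin{equation}\label{eq:affine}
\max_{j\in\mathcal I}|c_j-a-b\lambda_j|\quad\text{is negligible.}
\end{equation}

\emph{Step 4: $b$ and $\dot\gamma$ are negligible.} Keep $\mathcal I$ fixed. Take a new $P$, supported on $\mathcal I$, with $\|P\|=1$ and
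\[
[F_{\one}]_{dk+s-L}=0,\qquad [F_\lambda]_L=[F_\lambda]_{2s}=:q.
\]
This is possible because there are $dk-s$ equations in $dk$ unknowns. By Lemma \ref{lem:many}, $\mathcal I(P)$ has more than $(1-3\epsilon)M\ge2$ elements. Apply Lemma \ref{lem:zero} to $F_{\one},F_\lambda$ and two of these elements. Using separation, we get $\|q\|\ge e^{-CN}$.

By \eqref{eq:affine}, up to negligible terms on $[-1,1]$,
\[
F_c+\dot\gamma vF_\lambda=aF_{\one}+(b+\dot\gamma v)F_\lambda=(b+\dot\gamma v)q.
\]
So $(\ast)$ shows that $\|(b+\dot\gamma v)q\|$ is negligible. By the second inequality in \eqref{eq:poly}, $b$ and $\dot\gamma$ are negligible.

\emph{Step 5: Contradiction.} We now have $\max_j|c_j|=1$ and $c_0=0$, so some index $i$ satisfies $|c_i-a|\ge1/2$. By \eqref{eq:affine} and Step 4, $i\notin\mathcal I$. Take a new $P$, supported on $\mathcal I\cup\{i\}$, with
\[
\|P\|=1,\qquad \deg P_i<2s,\qquad [F_{\one}]_{dk+s}=0.
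\]
There are $dk+2s$ unknowns, so this is possible. Applying \eqref{eq:one} to the components in $\mathcal I$ gives $\max_{j\in\mathcal I}\|P_j\|\le e^{C_0N}\|P_iS_i\|$. Hence $\|P_i\|\ge e^{-CN}$.

But $F_c+\dot\gamma vF_\lambda=(c_i-a)P_iS_i$ up to negligible terms on $[-1,1]$. So $(\ast)$ says that $\|P_i\|$ is negligible, a contradiction.
\end{proof}

\subsection*{Main Proof}

Whenever $\log k\sim\log\log n$, Assumption \ref{as:par} implies \eqref{eq:B} for large $n$, with $B$ depending only on $A$. Note also that $\frac12-a_n=\frac{1}{2(2\tau_n+1)}$.

\subsubsection*{Part 1 -- The Lower Bound}

Let $S_j$ and $\tilde S_j$ correspond to $\theta_n$ and $\tilde\theta_n$, so that $|\tilde S_j-S_j|\le C\delta_n$ on $[-1,1]$. Separation implies that $M\le C(\log n)^A$. Let $\mathcal H$ be the Hilbert space of real arrays $(b_{jl})_{j<M,\,l\ge0}$ with
\[
\|b\|_{\mathcal H}^2=\sum_{j,l}\frac{b_{jl}^2}{\sigma^{2l}\,l!}.
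\]
Let $\mathcal B$ be the convex, symmetric set of real polynomials $h$ with $|h|_2\le1/8$. With integrals taken over $[-1,1]$, define
\[
\Delta_{jl}=\int v^l(\tilde S_j-S_j)g_0,\qquad (\mathcal Kh)_{jl}=\int v^lS_jh.
\]
I first show that, for large $n$,
\begin{equation}\label{eq:match}
\|\Delta-\mathcal Kh\|_{\mathcal H}\le n^{-1/2-\epsilon/10}\qquad\text{for some }h\in\mathcal B.
\end{equation}

If $\tau_n>1/\epsilon$, then $(1+\epsilon)a_n\ge1/2+\epsilon/6$, and $h=0$ suffices. So assume that $\tau_n\le1/\epsilon$, and put
\[
k=\Bigl\lceil\frac{(1+\epsilon/2)\log n}{(2\tau_n+1)\log\log n}\Bigr\rceil.
\]
Then $\log k\sim\log\log n$, $M=o(\log k)$, and
\begin{equation}\label{eq:k}
N\log R\sim(1+\epsilon/2)\,a_n\log n,\qquad \tfrac12k\log k\sim(1+\epsilon/2)(\tfrac12-a_n)\log n.
\end{equation}
By the separation theorem in $\mathcal H$,
\begin{equation}\label{eq:dual}
\inf_{h\in\mathcal B}\|\Delta-\mathcal Kh\|_{\mathcal H}
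=\sup_U\Bigl\{\sum_j\int U_j(\tilde S_j-S_j)g_0-\sup_{h\in\mathcal B}\int hf_U\Bigr\},\qquad f_U=\sum_jU_jS_j.
\end{equation}
Here $U$ ranges over vectors of real entire functions $U_j=\sum_lU_{jl}w^l$ with $\sum_{j,l}\sigma^{2l}l!\,U_{jl}^2\le1$. Fix $U$, and let $\bar U=\max_j|U_j|_1$. The first term in braces is at most $CM\delta_n\bar U$. There are two cases.

\emph{Case 1: $\bar U\le k^{-(1-\epsilon/6)k/2}$.} We have $(1-\epsilon/6)(1+\epsilon/2)\ge1+\epsilon/4$. By \eqref{eq:k}, the expression in braces is at most $n^{-1/2-\epsilon/8+o(1)}$.

\emph{Case 2: $\bar U>k^{-(1-\epsilon/6)k/2}$.} Let $P_j=[U_j]_k$. Then
\[
\|U_j-P_j\|\le\sum_{l\ge k}\frac{(R/\sigma)^l}{\sqrt{l!}}=k^{-(1/2-o(1))k}\le\bar Uk^{-\epsilon k/13}.
\]
Thus $\|P\|\ge\bar U/2$, and $\|f_U-F_{\one}\|/\|P\|$ is negligible, uniformly in $U$. By \eqref{eq:one},
\[
\|[f_U]_{N+s}\|\ge\tfrac12e^{-C_0N}\|P\|,\qquad\text{while}\qquad\|f_U\|\le2e^k\|P\|.
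\]
Let $p=[f_U]_{2N}$. By \eqref{eq:trunc},
\[
|p|_1\ge\tfrac12e^{-C_0N}R^{-N-s}\|P\|,\qquad |f_U-p|_1\le2e^kR^{-2N}\|P\|.
\]
So $|f_U-p|_1/|p|_1$ is negligible. Take $h=p/(8|p|_2)\in\mathcal B$. Using \eqref{eq:poly}, $|p|_2\le4^N|p|_1$, and then \eqref{eq:k}, we obtain
\[
\int hf_U\ge e^{-CN}|p|_1\ge e^{-CN}R^{-N-s}\bar U=n^{-(1+\epsilon/2+o(1))a_n}\bar U.
\]
This exceeds $CM\delta_n\bar U$ for large $n$, so the expression in braces is negative. Together with Case 1, this proves \eqref{eq:match}.

Take $h$ from \eqref{eq:match}. Since $\Delta_{00}=0$, we have $|\int h|\le n^{-1/2-\epsilon/10}$. Define
\[
g_n=\frac{g_0+h}{1+\int h}.
\]
For large $n$, this is a polynomial density with $g_n\ge1/4$ on $[-1,1]$ and $|g_n|_2\le1$. Let $\mu$ and $\tilde\mu$ be the moment arrays of $(\theta_n,g_n)$ and $(\tilde\theta_n,g_0)$. The normalization changes the array by at most $C\sqrt M|\int h|$ in norm, so
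\[
\|\mu-\tilde\mu\|_{\mathcal H}\le C\sqrt M\,n^{-1/2-\epsilon/10}.
\]

The two models share $\pi$ and the law of $z$, so it suffices to compare the laws of $(r,D)$ given $z$. Let $\phi$ be the $N(0,\sigma^2)$ density. On $\{D>t\}$, the sub-density of $r$ is $(S_jg_n)*\phi$ in one model and $(\tilde S_jg_0)*\phi$ in the other, where $j=(t,z)$. For $t=0$, take $j=0$. The sub-densities on $\{D=t\}$ are differences of at most two of these.

By separation, $\Pr(D=t\mid z,v)\ge(\log n)^{-A}/C$ for every $t$ in both models. Also, $g_0*\phi\ge e^{-1/(2\sigma^2)}\phi$ because $g_0$ is symmetric. So every sub-density in the second model is at least $(\log n)^{-A}\phi/C$. Finally, any bounded function $q$ on $[-1,1]$ satisfies
\[
\int_{\mathbb R}\frac{(q*\phi)^2}{\phi}=\iint e^{vv'/\sigma^2}q(v)q(v')\,dv\,dv'=\sum_l\frac{(\int v^lq)^2}{\sigma^{2l}\,l!}.
\]
The chi-square divergence for one observation is therefore at most
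\[
C(\log n)^A\|\mu-\tilde\mu\|_{\mathcal H}^2=o(1/n).
\]
The divergence for the whole sample tends to zero, and so does the total variation distance. The events $\{|\hat\beta-\beta|<\delta_n/2\}$ for the two values of $\beta$ are disjoint, which gives the last assertion of (a).

\subsubsection*{Part 2 -- The Upper Bound}

Let $\epsilon_0=\epsilon/3$. If $\tau_n>1/\epsilon_0$, discard cells until
\[
M=\Bigl\lceil\frac{\log\log n}{\epsilon_0\log\log\log n}\Bigr\rceil,
\]
keeping the index $0$ and the cells $(t,z)=(1,0)$ and $(1,1)$. Let $\tau$ and $a$ be the values of $\tau_n$ and $a_n$ computed from the retained $M$. In all cases, for large $n$, $M\ge3$, $\tau$ is bounded, and $a\ge(1-\epsilon_0)a_n$. Put
\[
K=\Bigl\lfloor\frac{(1-\epsilon_0)\log n}{(2\tau+1)\log\log n}\Bigr\rfloor,\qquad \eta=(\log K)^{-MK}.
\]
As in \eqref{eq:k},
\begin{equation}\label{eq:K}
\eta=n^{-(1-\epsilon_0+o(1))a},\qquad C^KK^{K/2}n^{-1/2}/\eta=n^{-\epsilon_0/2+o(1)}.
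\end{equation}

Let $\hat\pi$ be the mean of $x$ among entities with $z=1$, minus its mean among those with $z=0$. For $l<K$, let $\hat\mu_{jl}$ be the sample version of \eqref{eq:hermite}, with $r_i$ replaced by $x_i-\hat\pi z_i$.

The Hermite polynomials satisfy $H_l(r+b)=\sum_i\binom liH_{l-i}(r)b^i$, and they are orthogonal under $N(0,\sigma^2)$ with squared norms $\sigma^{2l}l!$. As $|v|\le1$, this gives $\E[H_l(r)^2]\le C^ll!$. Now apply the Chebyshev and Markov inequalities with a union bound, noting that $e^K$ exceeds every power of $\log n$. The following events all hold with probability tending to one, uniformly over $\Theta_n\times\mathcal G$.
\begin{itemize}
\item Each instrument value occurs at least $n(\log n)^{-A}/2$ times, and $|\hat\pi-\pi|\le e^Kn^{-1/2}$.
\item For each $l<K$ and each instrument value, the average of $|H_l(r_i)|$ is at most $C^KK^{K/2}$.
\item The sample moments computed with the true $r_i$ are within $C^KK^{K/2}n^{-1/2}$ of the $\mu_{jl}$.
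\end{itemize}
On these events, the addition formula shows that replacing $\pi$ by $\hat\pi$ changes each sample moment by at most $C^KK^{K/2}n^{-1/2}$. By \eqref{eq:K}, $\max_{j,l}|\hat\mu_{jl}-\mu_{jl}|\le\eta/4$ for large $n$.

Fix a countable subset of $\Theta_n\times\mathcal G$ whose moment vectors are dense among those of the model. Select its first element whose moments are all within $\eta/2$ of the $\hat\mu_{jl}$. Such an element exists on the events above. Denote its cumulative hazards by $\hat\lambda_{tz}$, and define
\[
\hat\beta=\frac{\log(\hat\lambda_{1,1}/\hat\lambda_{1,0})}{\hat\pi},
\]
with $\hat\beta=0$ if any step is undefined.

The selected and true moments differ by at most $\eta$. Lemma \ref{lem:stable} gives $\max_j|\hat\lambda_j-\lambda_j|\le\eta^{1-o(1)}$ over the retained cells. The $o(1)$ is uniform, because the lemma holds along every sequence. Since $\beta\pi=\log(\lambda_{1,1}/\lambda_{1,0})$, we obtain
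\[
|\hat\beta-\beta|\le C(\log n)^A\eta^{1-o(1)}+Ce^Kn^{-1/2}\le\eta^{1-o(1)}.
\]
By \eqref{eq:K} and $(1-\epsilon_0)^2>1-\epsilon$, this is at most $n^{-(1-\epsilon)a_n}$ for large $n$. This proves (b).\qed

\section{Proof of Theorem \ref{thm:rootn}}\label{app:rootn}

Write $\alpha=\beta\pi$, $W=e^{\gamma v}$, $u(z)=\Lambda_te^{\alpha z}$, and $\mathcal M(b)=\E[e^{b\xi}]$. Assumption \ref{as:reg} justifies every differentiation under an expectation below.

\subsubsection*{Part 1 -- Identification}

Consider a trial value $(\tilde\kappa,\tilde\beta,\tilde\rho,\tilde\pi)$. Coordinate $0$ of $m$ equals $\pi-\tilde\pi$, so any zero has $\tilde\pi=\pi$. Given this, put $\tilde\alpha=\tilde\beta\pi$ and $\tilde\gamma=\tilde\beta+\tilde\rho$. By Assumption \ref{as:setup},
\begin{align*}
\E\bigl[Ye^{\tilde\beta x+\tilde\rho(x-\pi z)}\mid z\bigr]&=\mathcal M(\tilde\gamma)e^{\tilde\alpha z}\,\E\bigl[e^{\tilde\gamma v}e^{-u(z)W}\bigr],\\
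\frac{d}{dz}\E[Y\mid z]&=-\alpha u(z)\,\E\bigl[We^{-u(z)W}\bigr].
\end{align*}
At the true value, these give \eqref{eq:ode}. Since $\varphi_l(0)=\varphi_l(1)=0$, integration by parts shows that coordinate $l\ge1$ of $m$ is $\int_0^1\varphi_l(z)\Psi(z)\,dz$, where
\[
\Psi(z)=\kappa\mathcal M(\gamma)e^{\alpha z}\,\E\bigl[e^{\gamma v}e^{-u(z)W}\bigr]-\tilde\kappa\mathcal M(\tilde\gamma)e^{\tilde\alpha z}\,\E\bigl[e^{\tilde\gamma v}e^{-u(z)W}\bigr].
\]
Thus $m(\vartheta_0)=0$.

Conversely, suppose that all coordinates vanish. By the Weierstrass theorem, $\Psi=0$ on $[0,1]$. The formula for $\Psi$ is real-analytic on $\mathbb R$, so $\Psi=0$ everywhere. Let $\alpha z\to-\infty$. Both expectations have finite positive limits, and $\kappa\ne0$, so $\tilde\alpha=\alpha$. Cancel $e^{\alpha z}$. As $z$ varies, $u(z)$ covers $(0,\infty)$, and $W$ is a one-to-one function of $v$. Uniqueness of Laplace transforms therefore gives
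\[
\kappa\mathcal M(\gamma)e^{\gamma v}=\tilde\kappa\mathcal M(\tilde\gamma)e^{\tilde\gamma v}\qquad\text{almost surely.}
\]
Since $v$ is not constant, $\tilde\gamma=\gamma$ and $\tilde\kappa=\kappa$. Since $\pi\ne0$, the trial value equals $\vartheta_0$.

\subsubsection*{Part 2 -- The Rank Condition}

Suppose that $G$ annihilates $(\dot\kappa,\dot\beta,\dot\rho,\dot\pi)'$. Coordinate $0$ gives $\dot\pi=0$. Put $\dot\gamma=\dot\beta+\dot\rho$ and $b=\dot\kappa+\kappa\dot\gamma\mathcal M'(\gamma)/\mathcal M(\gamma)$. Differentiating $\Psi$ in the trial parameters and arguing as in Part 1 gives
\[
\E\bigl[(b+\kappa\dot\gamma v+\kappa\pi\dot\beta z)\,We^{-u(z)W}\bigr]=0\qquad\text{for all }z\in\mathbb R.
\]
Letting $\alpha z\to-\infty$ forces $\dot\beta=0$. Uniqueness of Laplace transforms then gives $b+\kappa\dot\gamma v=0$ almost surely, so $\dot\gamma=b=0$. The direction is zero, and $G'G$ is invertible.

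\subsubsection*{Part 3 -- The Limit Distribution}

Uniform spacings are distributed as IID standard exponential variables divided by their sum. Let $F_Z$ be the distribution function of $z$. By Assumption \ref{as:cont} and the mean value theorem, we may therefore write
\[
n\omega_i=(1+o_p(1))\,\frac{E_i}{f_Z(F_Z^{-1}(i/n))}
\]
uniformly in $i$, with $E_i$ IID standard exponential. Hence the largest gap, including $1-z_n$, is $O_p(\log n/n)$. Since $\E[E_i^2]=2$, every continuous function $q$ satisfies
\begin{equation}\label{eq:spacing}
n\sum_i\omega_i^2q(z_i)\xrightarrow{p}2\int_0^1\frac{q(z)}{f_Z(z)}\,dz.
\end{equation}

The map $z\mapsto(\varphi_l(z))_{l\ge1}$ is smooth into $\ell^2$. On bounded parameter sets, $\psi_i$ and its first two derivatives in $\vartheta$ are bounded in norm by $Ce^{C|x_i|}$. Each conditional moment of this envelope is bounded in $z$. The conditional means of $\psi_i$ and $\nabla_\vartheta\psi_i$ are Lipschitz in $z$, and $\Sigma(z)=\mathrm{Var}(G'\psi_i(\vartheta_0)\mid z_i=z)$ is continuous.

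Condition on all the instruments, and let $\bar m(\vartheta)=\sum_i\omega_i\psi_i(\vartheta)$. Its summands are then independent. Its conditional mean is a Riemann sum for $m(\vartheta)$, with error $O_p(\log n/n)$. Its conditional mean squared deviation is $O(\sum_i\omega_i^2)=O_p(1/n)$. The same statements hold for its gradient. The envelope provides Lipschitz constants that are $O_p(1)$, so $\bar m$ and $\nabla_\vartheta\bar m$ converge uniformly in probability to $m$ and $\nabla_\vartheta m$.

Coordinate truncation converges to the identity uniformly on compact subsets of $\ell^2$. Hence $\hat m$ and $\nabla_\vartheta\hat m$ have the same uniform limits. By Part 1, $\hat\vartheta\xrightarrow{p}\vartheta_0$, and so $\widehat G\xrightarrow{p}G$.

With probability tending to one, the first-order condition $\widehat G'\bar m(\hat\vartheta)=0$ holds. Expand it around $\vartheta_0$, and use Part 2 and $\|\bar m(\vartheta_0)\|=O_p(n^{-1/2})$. This gives
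\[
\sqrt n(\hat\vartheta-\vartheta_0)=-(G'G)^{-1}\sum_i\sqrt n\,\omega_i\,G'\bigl\{\psi_i(\vartheta_0)-\E[\psi_i(\vartheta_0)\mid z_i]\bigr\}+o_p(1).
\]
By \eqref{eq:spacing}, the conditional variance of the sum converges in probability to $\Omega$. Lyapunov's condition holds in probability, because
\[
\sum_i(\sqrt n\,\omega_i)^3\le\sqrt n\max_i\omega_i\cdot n\sum_i\omega_i^2\xrightarrow{p}0.
\]
So the conditional characteristic function of the sum converges in probability to that of $N(0,\Omega)$. Taking expectations gives the stated limit.

\subsubsection*{Part 4 -- A Consistent Estimator for the Asymptotic Variance}

By the envelope bound and \eqref{eq:spacing}, replacing $(\widehat G,\hat\vartheta)$ by $(G,\vartheta_0)$ changes $\widehat\Omega$ by $o_p(1)$. After this replacement, its conditional mean is
\[
\frac n2\sum_{i\ge2}\omega_i^2\bigl\{\Sigma(z_i)+\Sigma(z_{i-1})+O(\omega_i^2)\bigr\}\xrightarrow{p}\Omega.
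\]
The summands are conditionally 1-dependent, so the conditional variance of each entry is $O(n^2\sum_i\omega_i^4)=o_p(1)$. Hence $\widehat\Omega\xrightarrow{p}\Omega$.\qed

\end{document}
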